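\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Depth Can Replace the Hyperprior: Minimax and Admissible\\ Bayesian Neural Networks with Fixed Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU Bayesian neural network of fixed depth with fixed Gaussian prior scales does not give a minimax estimator of a normal mean. The known remedy is a heavy-tailed hyperprior on the scales. We show that depth can do the same work. Our networks have finite width $n$ and fixed scales, and the input is fed to every hidden layer; for a single input this only means that the layers have biases. In regression with $k\le n/4$ linearly independent inputs and a linear readout, infinite or geometrically distributed depth makes the posterior mean admissible and exactly minimax once the output dimension $p$ is at least $Cnk\log(2k)$. The constant is explicit and depends on the weight variance, the depth prior, the conditioning of the design and the noise level. A fixed or Poisson depth never gives a minimax rule. For a single input and infinite depth we find the exact threshold $p\ge 2\kappa+4$, where $\kappa$ is the Kesten exponent of one layer. It is necessary at every width, and sufficient at all large widths when $\kappa$ is bounded away from zero. In particular, at large width He's initialization is minimax if and only if $p\ge6$. These conclusions also hold for predictive densities under Kullback--Leibler loss.
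\end{abstract}

\section{Introduction}
The usual prior for a Bayesian neural network (BNN) gives the weights and biases independent centered normal laws with fixed variances, often copied from an initialization scheme such as that of \cite{he}. The choice is made for convenience, and one would like to know whether the resulting estimator can be defended on frequentist grounds. Most available guarantees are contraction rates for architectures that grow with the sample size. For example, \cite{polson} treats spike-and-slab weights and \cite{castillo} treats heavy-tailed weights.

Decision theory asks for more: at the given sample size, the rule should have the smallest possible maximum risk, and no other rule should dominate it. Coulson and Wells \cite{cw} put this question to BNNs in the normal location model, that is, for a network evaluated at one input. They prove that a bias-free ReLU network of fixed depth with fixed scales is not minimax, and observe that added depth appears only to move the failure to larger signals. They recover minimaxity with a $\operatorname{BetaPrime}(1,p/2-2)$ hyperprior on the effective output variance. That hyperprior cancels the randomness of the hidden layers, so every architecture yields the same prior, one of those of Strawderman \cite{straw71}. This leaves open whether a network can be minimax because of its architecture, and what happens with more than one input.

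We show that fixed Gaussian scales are compatible with minimaxity, provided that the depth is unbounded and each layer receives a bias or a copy of the input. Theorem~\ref{thm:main} treats regression with $k$ linearly independent inputs, width $n\ge4k$, a linear readout, and output dimension $p$ above an explicit bound of order $nk\log(2k)$. If the depth is infinite or geometric, the posterior mean improves on the maximum likelihood estimator at every design point and for every value of the parameter, and it is admissible. Under the same conditions, Theorem~\ref{thm:radius} shows that a network of fixed depth $d$ keeps the minimax bound on a ball whose radius is exponential in $d$.

Theorem~\ref{thm:sharp} returns to the problem of \cite{cw}, with an ordinary feedforward network with biases, and covers widths much larger than $p$. At infinite depth and large width it gives the exact boundary for minimaxity, with the boundary case included. He's weight variance $2/n$ lies exactly on this boundary when $p=6$. The tail exponent on the boundary is $p/2-2$, the one that \cite{cw} imposes through a hyperprior.

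That depth thickens tails is well known; see \cite{vlad,zavatone,noci} for fixed depth and \cite{haninnica} for depth proportional to width. Random affine recursions have power-law stationary distributions by the theorems of Kesten \cite{kesten} and Goldie \cite{goldie}, and the inverse gamma law of their continuous-time limit is due to Dufresne \cite{dufresne}. Closest to our mechanism, \cite{gh} computes the weight variance that preserves a given fractional moment, and obtains heavy-tailed infinite-depth limits for linear networks with additive noise. Benefits of infinite depth for the model evidence of linear networks are shown in \cite{haninzlokapa}. None of these works concerns exact minimaxity, which constrains the risk at every parameter value and does not follow from tail behavior.

On the decision-theoretic side we use Stein's criterion \cite{stein} and its matrix form due to Matsuda and Strawderman \cite{ms}, whose matrix superharmonic priors are improper. Minimax estimators of a mean matrix go back to \cite{em}. Proper Bayes minimax priors have been designed for vectors \cite{straw71,fsw}, for matrices \cite{tsukuma} and for multiple targets \cite{bsg}. Those priors are given by explicit formulas. Ours has no known closed form, and we work instead from the fact that adding one layer changes it very little.

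The rest of this section sets up the problem. Section 2 shows that light-tailed depth priors fail. Section 3 contains the regression theorem and Section 4 the exact threshold. Section 5 treats predictive densities and Section 6 concludes. The main text outlines each argument, and the Supplementary Material contains the complete proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For matrices, $\preceq$ is the positive semidefinite order, while $Z\ge0$ and $Z^+=\max(Z,0)$ are understood entrywise. Gradients on symmetric matrices refer to the trace inner product. The positive constants $c$ and $C$ may change from line to line.

\subsection{Decision problem}
We observe a $p$-dimensional response at each of $k$ inputs, and arrange the responses as the rows of
\[
 Y=\Theta+\sqrt v\,\mathcal E\in\R^{k\times p}.
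\]
Here $\mathcal E$ has independent $N(0,1)$ entries, $v>0$ is known, and $\Theta$ is unrestricted. Put $N=kp$. The total risk of a rule $\delta$, and its risk for a linear combination $\bc\in\R^k$ of the rows, are
\[
 R(\Theta,\delta)=\E_\Theta\|\delta(Y)-\Theta\|^2,\qquad
 R_{\bc}(\Theta,\delta)=\E_\Theta\|\bc^T(\delta(Y)-\Theta)\|^2 .
\]
The minimax values are $Nv$ and $pv\|\bc\|^2$, and both are attained by $\delta(Y)=Y$. Without qualification, ``minimax'' and ``admissible'' refer to $R$. Minimaxity for all $R_{\bc}$ at once is a stronger property, called minimaxity under matrix quadratic loss in \cite{ms}.

All our priors are \emph{covariance mixtures}: given a random matrix $G\succeq0$, the columns of $\Theta$ are independent $N_k(0,G)$. Let $m=m_v$ be the marginal density of $Y$ and put $\Lambda=(G+vI)^{-1}$. The Bayes rule is
\begin{equation}\label{eq:bayes}
 \delta(Y)=Y+v\nabla\log m(Y)=(I-v\,\E[\Lambda\mid Y])\,Y .
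\end{equation}
Since $0\prec\Lambda\preceq I/v$, the function $\log m$ and its first two derivatives grow at most polynomially. Stein's identity \cite{stein,ms} therefore gives $R_{\bc}(\Theta,\delta)=pv\|\bc\|^2+v^2\E_\Theta\widehat R_{\bc}(Y)$, where
\begin{equation}\label{eq:sure}
 \widehat R_{\bc}(Y)=2\,\E\big[\|Y^T\Lambda\bc\|^2\mid Y\big]-\big\|\E[Y^T\Lambda\bc\mid Y]\big\|^2-2p\,\bc^T\E[\Lambda\mid Y]\bc .
\end{equation}
The sum of $\widehat R_{\bc}$ over the standard basis of $\R^k$ is $2\Delta\log m+\|\nabla\log m\|^2=4\Delta\sqrt m/\sqrt m$. Thus $\delta$ is minimax when $\sqrt m$ is superharmonic. A minimax rule has finite Bayes risk under every proper prior. If it is also Bayes for such a prior, it is the almost everywhere unique Bayes rule, and hence admissible.

\subsection{Prior}
Fix an embedding $\psi$ of the inputs. The basic example is $\psi(\bx)=(\sigma_u\bx,\sigma_b)$, which gives input weights and biases; Fourier features are also allowed. The network of depth $d$ and width $n$ is
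\begin{equation}\label{eq:net}
 \bh_1(\bx)=U_1\psi(\bx),\qquad
 \bh_{\ell+1}(\bx)=W_{\ell+1}\bh_\ell(\bx)^++U_{\ell+1}\psi(\bx),\qquad
 \boldsymbol f(\bx)=W_{\rm out}\bh_d(\bx)\in\R^p .
\end{equation}
All weights are independent centered normal variables. Their variances are $1$ in $U_\ell$, $\sigma^2/n$ in $W_\ell$, and $1/n$ in $W_{\rm out}$. Any other output scale can be absorbed into $\psi$. He's initialization is $\sigma^2=2$. Connecting the input to every layer was proposed in \cite{neal,duvenaud}. The rows of $\Theta$ are $\boldsymbol f(\bx_1)^T,\dots,\boldsymbol f(\bx_k)^T$.

\emph{We assume throughout that $\psi(\bx_1),\dots,\psi(\bx_k)$ are linearly independent.} Let $K_1$ be their Gram matrix, let $\lambda_-\le\lambda_+$ be its extreme eigenvalues, and put $\eta=\lambda_+/\lambda_-$.

Let $Z_\ell\in\R^{k\times n}$ have rows $\bh_\ell(\bx_i)^T$. Given the earlier layers, its columns are independent $N_k(0,K_\ell)$, where
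\begin{equation}\label{eq:chain}
 K_{\ell+1}=K_1+\frac{\sigma^2}{n}Z_\ell^+(Z_\ell^+)^T .
\end{equation}
This is a Markov chain on $\mathcal K=\{K_1+\Phi\Phi^T:\Phi\in\R^{k\times n},\ \Phi\ge0\}$. Denote its transition kernel by $P$ and the law of $K_d$ by $\mu_d$. The prior of depth $d$ is the covariance mixture with $G=Z_dZ_d^T/n$.

\begin{lemma}\label{lem:chain}
Let $K\in\mathcal K$ and let $Z\in\R^{k\times n}$ have independent $N_k(0,K)$ columns. Then $\Prob(Z\ge0)=\Prob(Z\le0)\ge q:=(4\eta)^{-nk/2}$. For every $\sigma>0$ the chain has a unique stationary law $\mu_\infty$. It converges to $\mu_\infty$ from every initial state, and $\|\mu_d-\mu_\infty\|_{\rm TV}\le(1-q)^{d-1}$.
\end{lemma}

The priors on $\Theta$ therefore converge in total variation to a proper prior, which we call the prior of infinite depth. More generally, we let the depth be a random variable $D\in\{1,2,\dots,\infty\}$ independent of the weights. The covariance of the last hidden layer then has law $\mu=\E\mu_D$.

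\section{A network with light-tailed depth is not minimax}

We begin with a necessary condition. Failure of superharmonicity for $\sqrt m$ does not by itself rule out minimaxity, and \cite{cw} uses a separate Laplace analysis of the posterior. Averaging $\log m$ over the noise removes this difficulty.

\begin{lemma}\label{lem:barrier}
For a proper covariance mixture with Bayes rule $\delta$, let $w(\Theta)=\exp\{\frac12\E_\Theta\log m_v(Y)\}$. Then $w^2\le m_{2v}$, and $\Delta w(\Theta)\le0$ wherever $R(\Theta,\delta)\le Nv$. If $\delta$ is minimax, then $N\ge5$ and the prior satisfies $\E\|\Theta\|^{N-4}=\infty$.
\end{lemma}

The conclusion $N\ge5$ is classical \cite{brown,straw72}. The proof uses Jensen's inequality twice, followed by the decay barrier for superharmonic functions that also underlies Lemma 2.2 of \cite{cw}. Each layer multiplies a given moment by at most a constant, so we obtain the following result.

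\begin{theorem}\label{thm:light}
Suppose that $\E t^D<\infty$ for every $t>1$, as is the case for a fixed or shifted Poisson depth. Then the Bayes rule of the network \eqref{eq:net} is not minimax, for any $k,n,p,\sigma$ and $v$.
\end{theorem}

\section{Geometric or infinite depth induces a minimax rule for large output dimension}

Theorem~\ref{thm:light} excludes depth priors that decay faster than every exponential. We now assume that, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:depth}
 \Prob(D=d+1)\ge\gamma\,\Prob(D=d)\qquad\text{for all finite }d .
\end{equation}
This holds for $D=\infty$ with $\gamma=1$. It also holds when a geometric number of layers is added to a network of any fixed depth. Define
\begin{equation}\label{eq:p0}
 p_0=24\,nk\Big\{8+\frac{44\eta}{\sigma^2}+\log(k\eta^2\sigma^2)+\frac{v}{2\lambda_-}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider the network \eqref{eq:net} with $k$ linearly independent embedded inputs, width $n\ge4k$, any $\sigma>0$, and depth satisfying \eqref{eq:depth}. If $p\ge p_0+48\log(1/\gamma)$, then $\sqrt m$ is superharmonic, and for all $\Theta\in\R^{k\times p}$ and $\bc\in\R^k$,
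\begin{equation}\label{eq:risk}
 R_{\bc}(\Theta,\delta)\le pv\Big\{\|\bc\|^2-\frac15\,\bc^T\Big(2I+\frac{\Theta\Theta^T}{pv}\Big)^{-1}\bc\Big\}.
\end{equation}
In particular, the Bayes rule is admissible, minimax, and minimax under matrix quadratic loss.
\end{theorem}

Taking $\bc$ to be a coordinate vector shows that the rule strictly improves on $Y$ at each input separately, whether or not the truth resembles a draw from the prior. We have not tried to optimize the constants.

The proof has three steps. The first shows that one layer can enlarge the covariance in all directions by comparable factors, with a probability that does not depend on how large or ill-conditioned the covariance is.

\begin{lemma}\label{lem:double}
If $n\ge4k$, then for every $K\in\mathcal K$,
\[
 P\big(K,\{K':2K\preceq K'\preceq44\eta K\}\big)\ge\omega:=(8\pi k\eta\sigma^2)^{-nk/2}e^{-22\eta nk/\sigma^2}.
\]
\end{lemma}

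The event used in the proof keeps all preactivations nonnegative, so that the ReLU acts as the identity. Spectral sparsification \cite{bss} fits the required features into $n$ units.

The second step uses the depth prior. Condition \eqref{eq:depth} gives $\mu\ge\gamma\,\mu P$. Hence any covariance $K$ that is too small to explain $G$ is outweighed by the larger covariances reached from it in one more layer. This bounds the logarithmic derivative of the mixing density.

\begin{lemma}\label{lem:score}
Let $n\ge4k$ and assume \eqref{eq:depth}. Then $G$ has a density proportional to $(\det G)^{(n-k-1)/2}g(G)$, where $g$ is positive, bounded and smooth, and $J=-\nabla\log g$ satisfies
\begin{equation}\label{eq:score}
 J(G)\succeq0,\qquad \tr\{J(G)(G+vI)\}\le B\qquad\text{for all }G\succ0,
\end{equation}
with $B=2\log(1/\gamma)+nk\{44\eta/\sigma^2+\log(352\pi k\eta^2\sigma^2)+v/(2\lambda_-)\}$.
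\end{lemma}

The last step does not involve networks. It is a minimaxity criterion for covariance mixtures, in the spirit of the conditions of \cite{fsw} on the logarithmic derivative of a scalar mixing density.

\begin{lemma}\label{lem:criterion}
Let $n\ge k+2$. Suppose that $G$ has a density proportional to $(\det G)^{(n-k-1)/2}g(G)$, where $g$ is positive, bounded, continuously differentiable and satisfies \eqref{eq:score}. If
\[
 p\ge n+k+1+24\{B+1+k(k+1)/2\},
\]
then for all $Y$ and $\bc$,
\[
 \widehat R_{\bc}(Y)\le-\tfrac29\,p\,(p-n-k-1)\,\bc^T(YY^T+pvI)^{-1}\bc .
\]
\end{lemma}

Apart from the factor $g$, the posterior density of $\Lambda$ is log-concave. Integrating along rays from the mode of the log-concave part shows that $\Lambda$ is concentrated in relative terms, uniformly in $Y$. This makes \eqref{eq:sure} negative.

Because $\gamma$ enters only through its logarithm, very little prior mass is needed on the extra layers.

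\begin{corollary}\label{cor:near}
Let $n\ge4k$ and $p\ge2p_0$, and fix any depth $d$. There is a prior on finite depths with $\Prob(D=d)=1-e^{-p/96}$ under which the Bayes rule is admissible and satisfies \eqref{eq:risk}.
\end{corollary}

We can also quantify the observation in \cite{cw} that depth postpones the failure of minimaxity. Let $\delta_d$ be the Bayes rule at fixed depth $d$, and put
\[
 r_d=\sup\{r:R(\Theta,\delta_d)\le Nv\text{ whenever }\|\Theta\|\le r\}.
\]

\begin{theorem}\label{thm:radius}
Let $n\ge4k$ and $p\ge p_0$. There are constants $c,C>0$, not depending on $d$, such that $e^{cd}\le r_d\le e^{Cd}$ for all sufficiently large $d$.
\end{theorem}

For the lower bound, the margin in \eqref{eq:risk} is polynomial in $\|\Theta\|$, while the distance to the infinite-depth prior is exponentially small in $d$. The upper bound comes from a local form of Lemma~\ref{lem:barrier}.

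\section{The exact threshold in the normal location model}

Let $k=1$ and $D=\infty$, and write $\beta=K_1$. The term $U_\ell\psi(\bx_1)$ is now an ordinary bias with variance $\beta$. The hidden layers are thus those of a standard feedforward ReLU network, and by Lemma~\ref{lem:chain} the variance of the first layer does not matter. By \eqref{eq:chain}, $\mu_\infty$ is the law of $\beta V$, where
\begin{equation}\label{eq:perp}
 V\overset{d}{=}1+AV,\qquad A=\frac{\sigma^2}{n}\sum_{j=1}^n(\zeta_j^+)^2,
\end{equation}
and the $\zeta_j$ are independent $N(0,1)$ variables, independent of $V$.

The output variance is $G=\beta VQ$, with $Q$ independent of $V$. For the linear readout in \eqref{eq:net}, $Q\sim\chi_n^2/n$. If the output is instead one more layer of the form $W\bh^++\text{bias}$, with $p$ units and the same scales, then $Q=1$. The latter is the architecture of \cite{cw} with biases added. The results of this section hold for both.

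Put $\rho(z)=\E A^z$ for $\re z>0$. On the positive axis $\rho$ is convex, tends to $1-2^{-n}$ at zero, and tends to infinity at infinity. So there is a unique $\kappa=\kappa(n,\sigma)>0$, the Kesten exponent, with
\[
 \rho(\kappa)=1 .
\]
It is strictly decreasing in $\sigma$. Since $\E A=\sigma^2/2$, He's initialization has $\kappa=1$ at every width.

\begin{theorem}\label{thm:sharp}
Let $k=1$ and $D=\infty$.
\begin{enumerate}
\item[(i)] For all $n,\sigma,\beta$ and $v$, the Bayes rule is not minimax if $p<2\kappa+4$.
\item[(ii)] For every $p$ and $\kappa_0>0$ there are $n_0$ and $c_0>0$ with the following property. If $n\ge n_0$, $\kappa\ge\kappa_0$, $v\le c_0n\beta$ and $p\ge2\kappa+4$, then $\sqrt m$ is superharmonic, and the Bayes rule is minimax and admissible.
\end{enumerate}
\end{theorem}

Part (i) follows from Lemma~\ref{lem:barrier}. In part (ii), $V/n$ approaches Dufresne's inverse gamma law, so the rescaled prior approaches a Student prior, whose minimaxity was studied in \cite{fsw}. Convergence alone proves nothing here, even in total variation, as Theorems~\ref{thm:light} and~\ref{thm:main} show. Moreover, when $p=2\kappa+4$ the leading term of $\Delta\sqrt m$ at infinity vanishes. We therefore continue the Mellin transform of the marginal past its first two poles, uniformly in $n$. The residue at the second pole has the favorable sign.

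\begin{corollary}\label{cor:he}
Let $k=1$ and $D=\infty$, and fix $p,v$ and $\beta$. For all sufficiently large $n$, the Bayes rule under He's initialization is minimax if and only if $p\ge6$, and it is then admissible. If $p\ge6$ and $n$ is sufficiently large, the weight variances $\sigma^2\le2$ that give a minimax rule form the interval $[\sigma_c^2,2]$, where
\[
 \sigma_c^2=2-\frac{5(p-6)}{2n}+O(n^{-3/2}).
\]
For each fixed $\sigma^2<2$ there is $\epsilon>0$ such that, at every width, minimaxity requires $p\ge\epsilon n$.
\end{corollary}

The last statement shows that the linear dependence on $n$ in \eqref{eq:p0} cannot be improved in general.

\section{The predictive density problem}
\subsection{Decision problem}
We now observe $Y$ with noise variance $v$ and estimate the density of an independent response matrix with the same mean $\Theta$ and known noise variance $v'>0$. The loss is the Kullback--Leibler (KL) divergence from the true density to the estimate. Put $v_*=vv'/(v+v')$. The Bayes predictive density $\hat p_U$ under the flat prior is minimax and has constant risk. For a proper prior $\pi$, \cite{glx,bgx} show that
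\begin{equation}\label{eq:kl}
 R_{\rm KL}(\Theta,\hat p_\pi)-R_{\rm KL}(\Theta,\hat p_U)=\frac12\int_{v_*}^{v}\frac{R^{(t)}(\Theta)-Nt}{t^2}\,dt,
\end{equation}
where $R^{(t)}$ is the quadratic risk of the posterior mean in the model with noise variance $t$.

\subsection{Minimaxity and admissibility}
\begin{theorem}\label{thm:kl}
For every $v'>0$, the Bayes predictive density is minimax and admissible under the assumptions of Theorem~\ref{thm:main} or Theorem~\ref{thm:sharp}(ii). It is not minimax under the assumptions of Theorem~\ref{thm:light} or Theorem~\ref{thm:sharp}(i).
\end{theorem}

Our sufficient conditions persist when the noise variance decreases, so the integrand in \eqref{eq:kl} is nonpositive. For the converse, we average the argument of Lemma~\ref{lem:barrier} over $t$. The threshold $p=6$ for He's initialization is therefore the same for prediction as for estimation.

\section{Conclusion}
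Fixed Gaussian scales do not prevent a BNN from being minimax and admissible. When every layer receives a bias or the input, unbounded depth can supply the tails and the regularity that a scale hyperprior would otherwise provide. For one input, infinite depth and large width, this places an exact lower limit on the weight variance, and He's initialization meets it precisely when $p\ge6$.

Several questions remain. Theorem~\ref{thm:main} needs linearly independent embedded inputs, a linear readout and a large output dimension, so it does not cover scalar responses. Our risks are evaluated at the observed inputs. The width $n_0$ in Theorem~\ref{thm:sharp} is not explicit and depends on $p$, and we do not know whether He's initialization is minimax for all $p\ge6$ at a single width.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\part*{Supplementary Material}

\section{Proof for Section 1}
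\subsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
Write $K=K_1+\Phi\Phi^T$ with $\Phi\ge0$, and put $\bar K=\lambda_+I+\Phi\Phi^T$. Then
\begin{equation}\label{eq:kbar}
 \bar K/\eta\preceq K\preceq\bar K .
\end{equation}
Comparing determinants and exponents, the $N_k(0,K)$ density is at least $\eta^{-k/2}$ times the $N_k(0,\bar K/\eta)$ density. The entries of $\bar K$ are nonnegative, so by Slepian's inequality \cite{slepian} the latter law gives the positive orthant probability at least $2^{-k}$. Independence of the columns and symmetry give the first claim.

If $Z\le0$, the next state is $K_1$. Thus $P(K,\{K_1\})\ge q$ for every $K\in\mathcal K$, and the remaining claims follow from Doeblin's theorem.
\end{proof}

\section{Proofs for Section 2}
\subsection{Proof of Lemma~\ref{lem:barrier}}
\begin{proof}
Jensen's inequality gives $w(\Theta)^2\le\E_\Theta m_v(Y)=m_{2v}(\Theta)$. Let $\ell=\log m_v$ and $\bar\ell(\Theta)=\E_\Theta\ell(Y)$. Differentiation commutes with this convolution, so a second use of Jensen's inequality gives
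\begin{equation}\label{eq:jensen}
 \frac{R(\Theta,\delta)-Nv}{v^2}=\E_\Theta\big[2\Delta\ell+\|\nabla\ell\|^2\big]\ge2\Delta\bar\ell+\|\nabla\bar\ell\|^2=\frac{4\Delta w}{w}.
\end{equation}
If $N\ge3$ and the risk is at most $Nv$ on a ball of radius $r>1$, the minimum principle yields
\begin{equation}\label{eq:minprin}
 w(\Theta)\ge w_1\big(\|\Theta\|^{2-N}-r^{2-N}\big)\quad\text{for }1\le\|\Theta\|\le r,\qquad w_1:=\min_{\|\Theta\|=1}w(\Theta)>0 .
\end{equation}

Now let $\delta$ be minimax. For $N\le2$ a positive superharmonic function on $\R^N$ is constant, which contradicts $\int w^2\le1$. For $N\ge3$, letting $r\to\infty$ gives $m_{2v}(\Theta)\ge w_1^2\|\Theta\|^{4-2N}$ outside the unit ball. Hence $\int\|\Theta\|^sm_{2v}=\infty$ whenever $s\ge N-4$. The choice $s=0$ excludes $N=3$ and $N=4$. Finally, $m_{2v}$ is the density of a prior draw plus Gaussian noise, so the prior moment of order $N-4$ is infinite.
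\end{proof}

\subsection{Proof of Theorem~\ref{thm:light}}
\begin{proof}
The matrices $X_\ell=K_\ell^{-1/2}Z_\ell$ are independent and have independent $N(0,1)$ entries. By \eqref{eq:chain} and $K_1\preceq K_\ell$,
\[
 \tr K_{\ell+1}\le(1+\sigma^2\|X_\ell\|^2/n)\tr K_\ell .
\]
Also $\|\Theta\|^2\le\|W_{\rm out}\|^2\|X_d\|^2\tr K_d$ at depth $d$. Consequently
\begin{equation}\label{eq:moment}
 \E\big[\|\Theta\|^N\mid D=d\big]\le C^d ,
\end{equation}
with $C$ independent of $d$. The hypothesis gives $\E\|\Theta\|^N<\infty$, and Lemma~\ref{lem:barrier} applies.
\end{proof}

\section{Proofs for Section 3}
\subsection{Proof of Lemma~\ref{lem:double}}
\begin{proof}
We use the following case of the theorem of Batson, Spielman and Srivastava \cite{bss}. If $M=\sum_i\boldsymbol a_i\boldsymbol a_i^T$ is a positive definite $k\times k$ matrix, there are weights $s_i\ge0$, at most $4k$ of them nonzero, with $M\preceq\sum_is_i\boldsymbol a_i\boldsymbol a_i^T\preceq9M$.

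Apply this to $\bar K$, with $\boldsymbol a_i$ the columns of $[\sqrt{\lambda_+}I,\Phi]$. These vectors are nonnegative. As $n\ge4k$, after padding with zero columns we obtain $\Psi\in\R^{k\times n}$ with $\Psi\ge0$ and $\bar K\preceq\Psi\Psi^T\preceq9\bar K$. By \eqref{eq:kbar}, the $k$ singular values of $K^{-1/2}\Psi$ lie in $[1,3\sqrt\eta]$.

Let $Z$ have independent $N_k(0,K)$ columns. Then $X=\sigma n^{-1/2}K^{-1/2}Z$ has independent $N(0,\sigma^2/n)$ entries. Consider the event
\[
 X\in2K^{-1/2}\Psi+\mathcal C,\qquad
 \mathcal C=\{\Xi\in\R^{k\times n}:K^{1/2}\Xi\ge0,\ \|\Xi\|\le\tfrac12\}.
\]
On this event $Z\ge0$, and the singular values of $X$ lie in $[\frac32,\frac{13}2\sqrt\eta]$. The next state $K'$ then satisfies
\[
 K^{-1/2}K'K^{-1/2}=K^{-1/2}K_1K^{-1/2}+XX^T .
\]
The first term lies between $0$ and $I$, so $2K\preceq K'\preceq44\eta K$.

It remains to bound the probability of the event. The fraction of a centered ball occupied by a cone equals the standard Gaussian measure of the cone. For the cone $\{K^{1/2}\Xi\ge0\}$ this is at least $q$, by Lemma~\ref{lem:chain}. The ball of radius $\frac12$ contains a cube of side $(nk)^{-1/2}$. Hence $\mathcal C$ has volume at least $(4\eta nk)^{-nk/2}$. On the event we have $\|X\|^2\le44\eta k$, so the density of $X$ is at least $(2\pi\sigma^2/n)^{-nk/2}e^{-22\eta nk/\sigma^2}$. The product of these two bounds is $\omega$.
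\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}
\begin{proof}
Given the covariance $K$ of the last hidden layer, $nG$ is Wishart with $n$ degrees of freedom and scale $K$. So the density of $G$ has the stated form, with
\[
 g(G)=\int(\det K)^{-n/2}e^{-T_K}\,\mu(dK),\qquad T_K=\frac n2\tr(K^{-1}G).
\]
Since $K^{-1}\preceq I/\lambda_-$, the function $g$ is bounded and can be differentiated under the integral. This gives
\[
 J(G)=\frac n2\,\E[K^{-1}\mid G]\succeq0,\qquad v\tr J(G)\le\frac{nkv}{2\lambda_-},\qquad \tr\{J(G)G\}=\E[T_K\mid G].
\]

We have $\mu_dP=\mu_{d+1}$ and $\mu_\infty P=\mu_\infty$, so \eqref{eq:depth} implies $\mu\ge\gamma\,\mu P$ as measures. If $2K\preceq K'\preceq44\eta K$, then
\[
 (\det K')^{-n/2}e^{-T_{K'}}\ge(44\eta)^{-nk/2}(\det K)^{-n/2}e^{-T_K}e^{T_K/2}.
\]
Combining these facts with Lemma~\ref{lem:double},
\[
 g(G)\ge\gamma\iint(\det K')^{-n/2}e^{-T_{K'}}P(K,dK')\,\mu(dK)
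 \ge\gamma\,\omega\,(44\eta)^{-nk/2}\,g(G)\,\E[e^{T_K/2}\mid G].
\]
Cancel $g(G)$ and apply Jensen's inequality to obtain
\[
 \E[T_K\mid G]\le2\log(1/\gamma)+2\log(1/\omega)+nk\log(44\eta).
\]
Adding $nkv/(2\lambda_-)$ to the right side gives $B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:criterion}}
\begin{proof}
Fix $Y$. All expectations in this proof are conditional on $Y$. Put
\[
 S=YY^T,\qquad a=\frac{p-n-k-1}{2},\qquad b=\frac{n-k-1}{2},\qquad\nu=\frac{k(k+1)}2 .
\]
Then $b>0$ and $a\ge12(B+\nu+1)$.

\emph{Step 1: the posterior of $\Lambda$.} The likelihood is proportional to $(\det\Lambda)^{p/2}e^{-\tr(\Lambda S)/2}$. The change of variables $G=\Lambda^{-1}-vI$ has Jacobian $(\det\Lambda)^{-k-1}$, and $\det G=\det(I-v\Lambda)/\det\Lambda$. On the bounded convex set $\Omega=\{0\prec\Lambda\prec I/v\}$ the posterior density is therefore proportional to
\[
 e^{-L(\Lambda)}g(\Lambda^{-1}-vI),\qquad
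 L(\Lambda)=-a\log\det\Lambda-b\log\det(I-v\Lambda)+\tfrac12\tr(\Lambda S).
\]
The function $L$ is strictly convex and tends to infinity at the boundary of $\Omega$. Its minimizer $\Lambda_*$ satisfies
\[
 a\Lambda_*^{-1}=\tfrac12S+bv(I-v\Lambda_*)^{-1}.
\]
Thus $S\preceq2a\Lambda_*^{-1}$, and $S$ commutes with $\Lambda_*$. Corresponding eigenvalues $s$ of $S$ and $\lambda$ of $\Lambda_*$ satisfy $a=\frac12\lambda s(1-v\lambda)+(a+b)v\lambda\le\frac12\lambda(s+pv)$. We conclude that
\begin{equation}\label{eq:mode}
 \Lambda_*^{1/2}S\Lambda_*^{1/2}\preceq pI,\qquad\Lambda_*\succeq2a(S+pvI)^{-1}.
\end{equation}

\emph{Step 2: concentration.} Write $\Lambda=\Lambda_*^{1/2}(I+tH)\Lambda_*^{1/2}$, with $t\ge0$, $H$ symmetric and $\|H\|_{\rm op}=1$. In these polar coordinates Lebesgue measure is the product of $t^{\nu-1}dt$ and a finite measure in $H$. Fix $H$. Let $[0,t_H)$ be the range of $t$ for which $\Lambda\in\Omega$, and let $\varpi(t)$ be the posterior density of $\Lambda$ along this ray.

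Note that $t\,d\Lambda/dt=\Lambda-\Lambda_*$. Since $\nabla L(\Lambda_*)=0$ and the last two terms of $L$ are convex,
\[
 t\frac{dL}{dt}=\tr\big[\{\nabla L(\Lambda)-\nabla L(\Lambda_*)\}(\Lambda-\Lambda_*)\big]
 \ge a\tr\big[(\Lambda_*^{-1}-\Lambda^{-1})(\Lambda-\Lambda_*)\big]
 =a\sum_i\frac{t^2h_i^2}{1+th_i}\ge\frac{at^2}{1+t},
\]
where $h_i$ are the eigenvalues of $H$. By the two parts of \eqref{eq:score},
\[
 t\frac{d}{dt}\log g(\Lambda^{-1}-vI)=\tr\big[\Lambda^{-1}J\Lambda^{-1}(\Lambda-\Lambda_*)\big]\le\tr(J\Lambda^{-1})\le B .
\]
Hence $t\varpi'/\varpi\le B-at^2/(1+t)$, and so
\[
 \frac{d}{dt}\big\{t^\nu(1+t)\varpi(t)\big\}\le t^{\nu-1}\varpi(t)\big\{(B+\nu+1)(1+t)-at^2\big\}.
\]
The function differentiated on the left is nonnegative and vanishes at zero. Integrating over $t\in[0,t_H)$ and then over $H$ gives $a\,\E t^2\le(B+\nu+1)(1+\E t)$. With $\tau=(\E t^2)^{1/2}$ it follows that $\tau^2/(1+\tau)\le1/12$, that is, $\tau\le1/3$.

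\emph{Step 3: the risk estimate.} Put $\tilde\bc=\Lambda_*^{1/2}\bc$, $M=\E(I+tH)$, $\bxi=Y^T\Lambda\bc$ and $\ell=\bc^T\E[\Lambda]\bc=\tilde\bc^TM\tilde\bc$. By Step 2, $\frac23I\preceq M\preceq\frac43I$, so $\ell\ge\frac23\|\tilde\bc\|^2$. The first inequality in \eqref{eq:mode} gives
\[
 \|\E\bxi\|^2\le p\|M\tilde\bc\|^2\le\tfrac43p\ell,\qquad
 \E\|\bxi-\E\bxi\|^2\le\E\|\bxi-Y^T\Lambda_*\bc\|^2\le p\tau^2\|\tilde\bc\|^2\le\tfrac16p\ell .
\]
By \eqref{eq:sure},
\[
 \widehat R_{\bc}(Y)=\|\E\bxi\|^2+2\E\|\bxi-\E\bxi\|^2-2p\ell\le-\tfrac13p\ell\le-\tfrac29p\,\bc^T\Lambda_*\bc .
\]
The second inequality in \eqref{eq:mode} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:near}}
\begin{proof}
Since $n\ge4k$, we have $n+k+1\le\frac32nk$ and $1+k(k+1)/2\le\frac12nk$. Also $\log(352\pi)<7.1$. Hence $p\ge p_0+48\log(1/\gamma)$ implies the hypothesis of Lemma~\ref{lem:criterion}, with $B$ as in Lemma~\ref{lem:score}. Thus $\widehat R_{\bc}\le0$ for all $\bc$, and $\sqrt m$ is superharmonic.

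The expression in braces in \eqref{eq:p0} exceeds $8$, so $p-n-k-1\ge0.9p$. Matrix inversion is convex and $\E_\Theta YY^T=\Theta\Theta^T+pvI$. Therefore
\[
 \E_\Theta\widehat R_{\bc}(Y)\le-\tfrac15p^2\,\bc^T(\Theta\Theta^T+2pvI)^{-1}\bc ,
\]
which is \eqref{eq:risk}. The prior is proper, so the rule is admissible.

For the corollary, take $\gamma=e^{-p/96}$ and $\Prob(D=d+j)=(1-\gamma)\gamma^j$ for $j\ge0$. Then \eqref{eq:depth} holds and $p_0+48\log(1/\gamma)=p_0+p/2\le p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius}}
\begin{proof}
Let $m^{(d)}$ be the marginal density at depth $d$. No constant below depends on $d$.

\emph{Upper bound.} Since $\mu_d(\{K_1\})\ge q$, we have $m^{(d)}\ge q\,m^{(1)}$. So the constant $w_1$ in \eqref{eq:minprin} is bounded below uniformly in $d$. Suppose that $4\le r<r_d$. Then $w\ge w_1r^{2-N}$ on $r/4\le\|\Theta\|\le r/2$. By $w^2\le m^{(d)}_{2v}$ and \eqref{eq:moment},
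\[
 c\,r^4\le\int\|\Theta\|^Nm^{(d)}_{2v}(\Theta)\,d\Theta\le C^d .
\]
Hence $r_d\le e^{Cd}$.

\emph{Lower bound.} By Theorem~\ref{thm:main}, $\sqrt{m^{(\infty)}}$ is positive and superharmonic. The minimum principle gives $m^{(\infty)}(Y)\ge c(1+\|Y\|)^{-2N}$. Put $\epsilon_d=(1-q)^{d-1}$. The Gaussian density and its gradient are bounded, so Lemma~\ref{lem:chain} gives
\[
 |m^{(d)}-m^{(\infty)}|+\|\nabla m^{(d)}-\nabla m^{(\infty)}\|\le C\epsilon_d,\qquad\|\nabla m^{(\infty)}\|\le C .
\]
Let $r=\epsilon_d^{-1/(4N+3)}$. For large $d$ and $\|Y\|\le2r$ we have $m^{(d)}\ge m^{(\infty)}/2$, and hence
\[
 \|\delta_d(Y)-\delta_\infty(Y)\|\le C\epsilon_dr^{4N}=Cr^{-3}.
\]
For every $Y$, \eqref{eq:bayes} gives $\|\delta_d(Y)-\delta_\infty(Y)\|\le2\|Y\|$. If $\|\Theta\|\le r$ and $\|Y\|>2r$, then $\|Y-\Theta\|\ge\|Y\|/2>r$. The Gaussian tail bound now shows that
\[
 \sup_{\|\Theta\|\le r}\E_\Theta\|\delta_d(Y)-\delta_\infty(Y)\|^2\le Cr^{-6}.
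\]
On the same ball, \eqref{eq:risk} gives $R(\Theta,\delta_\infty)\le Nv-cr^{-2}$. By the triangle inequality in $L^2$, $R(\Theta,\delta_d)\le Nv-cr^{-2}+Cr^{-3}<Nv$ for large $d$. Thus $r_d\ge r\ge e^{cd}$.
\end{proof}

\section{Proofs for Section 4}
\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}[Proof of (i)]
We may take $V=1+\sum_{j\ge1}A_1\cdots A_j$, with independent copies $A_j$ of $A$. For $0<t<\kappa$ we have $\rho(t)<1$. So $\E V^t<\infty$, by subadditivity if $t\le1$ and by Minkowski's inequality if $t>1$. Thus $\E\|\Theta\|^{2t}<\infty$ for all such $t$. If the rule is minimax, Lemma~\ref{lem:barrier} forces $p-4\ge2\kappa$.
\end{proof}

\begin{proof}[Proof of (ii)]
If the assertion fails, there is a sequence of counterexamples along which
\[
 n\to\infty,\qquad s:=\frac{v}{n\beta}\to0,\qquad\kappa\le\frac p2-2,\qquad\kappa\to\kappa_*>0 .
\]
We show that $\sqrt m$ is superharmonic far enough along any such sequence. Limits refer to the sequence, and bounds are uniform over its sufficiently late terms.

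Put $X=V/n$ and $T=XQ+s$. In the variable $\boldsymbol y=Y/\sqrt{n\beta}$, the marginal density is proportional to $F(\|\boldsymbol y\|^2/2)$, where
\[
 F(u)=\E\big[T^{-p/2}e^{-u/T}\big].
\]
With $\varphi(u)=-uF'(u)/F(u)\ge0$, direct differentiation gives
\[
 \frac{4\Delta_{\boldsymbol y}\sqrt m}{\sqrt m}=\frac{2\varphi(u)}{u}\{\varphi(u)-(p-2)\}-4\varphi'(u).
\]
Let $\alpha=p/2+\kappa$, so that $\alpha\le p-2$. It suffices to verify Baranchik's conditions \cite{baranchik} in the form
\begin{equation}\label{eq:goal}
 \varphi'(u)>0\text{ for all }u\ge0,\qquad\lim_{u\to\infty}\varphi(u)=\alpha .
\end{equation}

\emph{Step 1: one layer.} The variable $\bar A=2A/\sigma^2$ is an average of $n$ independent variables with mean $1$, variance $5$ and a finite exponential moment. Hence $\E|\bar A-1|^j=O(n^{-j/2})$ for every $j$, and $\Prob(|\bar A-1|>1/4)=O(e^{-cn})$. Let $\xi$ be a function on $[0,\infty)$ that is polynomially bounded and three times continuously differentiable on $[1/2,2]$. Taylor's theorem gives $\E\xi(\bar A)=\xi(1)+\frac5{2n}\xi''(1)+O(n^{-3/2})$, uniformly over families of such functions with common bounds. Taking $\xi(a)=a^\kappa$ and using $\rho(\kappa)=1$, we find
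\begin{equation}\label{eq:sigma}
 \frac{\sigma^2}2=1+\frac{5(1-\kappa)}{2n}+O(n^{-3/2}),
\end{equation}
in agreement with the expansion in \cite{gh}. Consequently
\begin{equation}\label{eq:taylor}
 \E\xi(A)=\xi(1)+\frac5{2n}\{(1-\kappa)\xi'(1)+\xi''(1)\}+O(n^{-3/2}).
\end{equation}
In particular, locally uniformly in $\re z>0$,
\begin{equation}\label{eq:rho}
 n\{1-\rho(z)\}\to\tfrac52z(\kappa_*-z).
\end{equation}

We also need control far from the real axis. Consider the strip $\mathcal S=\{\kappa_*/2\le\re z\le\kappa_*+3/2\}$. Given that exactly $j\ge1$ of the $\zeta_i$ are positive, $A$ is a constant multiple of a gamma variable with shape $j/2$. For $a>0$,
\[
 \Big|\frac{\Gamma(a)}{\Gamma(a+iy)}\Big|^2=\prod_{l\ge0}\Big(1+\frac{y^2}{(a+l)^2}\Big)\ge1+\frac{y^2}a .
\]
For $x+iy\in\mathcal S$, apply this with $a=j/2+x\le n$ and average over $j$. This yields
\[
 |\rho(x+iy)|\le\rho(x)(1+y^2/n)^{-1/2}\le(1+C/n)(1+y^2/n)^{-1/2}.
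\]
Hence $n|1-\rho(x+iy)|\ge1$ when $|y|$ exceeds a fixed constant. On the remaining compact part of the strip we use \eqref{eq:rho} and Hurwitz's theorem. We conclude that the only zero of $1-\rho$ in $\mathcal S$ is a simple zero at $\kappa$, and that $n|1-\rho|$ is bounded below on $\mathcal S$ outside any fixed disc around $\kappa_*$.

\emph{Step 2: moments.} We claim that
\begin{equation}\label{eq:mom}
 \E X^t=O(1)\qquad\text{for every real }t<\kappa_* .
\end{equation}
Fix $j>0$ and let $x\ge1$. Write $1+Ax=(1+x)(1+\epsilon)$, where $\epsilon=(A-1)x/(1+x)$. For $A\ge1/2$ we have $(1+\epsilon)^{-j}\le1-j\epsilon+C\epsilon^2$, and for $A<1/2$ the right side is positive. Since $\E(A-1)$ and $\E(A-1)^2$ are $O(1/n)$,
\[
 \E(1+Ax)^{-j}\le(1+C/n)(1+x)^{-j}+\Prob(A<1/2).
\]
Moreover $(1+x)^{-j}\le x^{-j}-j(2x)^{-j-1}$. Integrating over the law of $V\ge1$ and using \eqref{eq:perp} gives $\E V^{-j-1}\le(C/n)\E V^{-j}+Ce^{-cn}$. Hence
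\[
 \E X^{-j-1}\le C(\E X^{-j}+1)\le C\big\{(\E X^{-j-1})^{j/(j+1)}+1\big\},
\]
which proves \eqref{eq:mom} for $t\le0$. Next, \eqref{eq:perp} gives $\E(V-1)^z=\rho(z)\E V^z$, so
\begin{equation}\label{eq:func}
 \{1-\rho(z)\}\,\E V^z=\E[V^z-(V-1)^z],\qquad0<\re z<\kappa .
\end{equation}
For $0<t<\kappa_*$ this implies $n\{1-\rho(t)\}\E X^t\le\max(t,1)\,\E X^{t-1}$. Now \eqref{eq:rho} and induction on $\lceil t\rceil$ complete the proof of \eqref{eq:mom}. Every real moment of $Q$ tends to $1$, so \eqref{eq:mom} also holds for $XQ$ and for $T$.

\emph{Step 3: the limit law.} By \eqref{eq:mom} the laws of $X$ are tight. The Laplace transform $\mathcal L_n(\lambda)=\E e^{-\lambda X}$ satisfies $\mathcal L_n(\lambda)=e^{-\lambda/n}\E\mathcal L_n(\lambda A)$. Apply \eqref{eq:taylor} to $\xi(a)=\mathcal L_n(\lambda a)$, whose derivatives on $[1/2,2]$ are uniformly bounded. The Laplace transform $\mathcal L$ of any subsequential limit then solves
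\[
 \lambda\mathcal L''+(1-\kappa_*)\mathcal L'-\tfrac25\mathcal L=0,\qquad\lambda>0 .
\]
The solutions are $\lambda^{\kappa_*/2}$ times the modified Bessel functions of order $\kappa_*$ at $2\sqrt{2\lambda/5}$. Only one is bounded and tends to $1$ at zero. It is the Laplace transform of $X_*=2/(5\Gamma_*)$, where $\Gamma_*$ is gamma with shape $\kappa_*$ and scale $1$. Thus $X$ and $T$ converge in law to $X_*$. With $\alpha_*=p/2+\kappa_*$,
\begin{equation}\label{eq:limit}
 M_*(z):=\E X_*^z=\Big(\frac25\Big)^z\frac{\Gamma(\kappa_*-z)}{\Gamma(\kappa_*)},\qquad
 F_*(u):=\E\big[X_*^{-p/2}e^{-u/X_*}\big]=a_*\Big(u+\frac25\Big)^{-\alpha_*},
\end{equation}
where $a_*=(2/5)^{\kappa_*}\Gamma(\alpha_*)/\Gamma(\kappa_*)$. All negative moments of $T$ are bounded, so $F$, $F'$ and $F''$ converge to $F_*$, $F_*'$ and $F_*''$ uniformly on every interval $[0,u_0]$. The limit of $\varphi$ is $\alpha_*u/(u+2/5)$, which has a positive derivative. Hence, for each fixed $u_0$, eventually $\varphi'>0$ on $[0,u_0]$.

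\emph{Step 4: continuation of the Mellin transform.} The function $M(z)=\E X^z$ is analytic for $\re z<\kappa$. For $z\in\mathcal S$ and $0\le x\le1$ we have $|1-(1-x)^z-zx|\le C(1+|z|)^2x^2$. Using this with $x=1/V$, we rewrite \eqref{eq:func} as
\begin{equation}\label{eq:cont}
 M(z)=\frac{zM(z-1)+e_1(z)}{n\{1-\rho(z)\}},\qquad
 e_1(z)=n\,\E\big[X^z\{1-(1-1/V)^z-z/V\}\big].
\end{equation}
The function $e_1$ is analytic for $0<\re z<\kappa+2$. On $\mathcal S$, \eqref{eq:mom} gives
\[
 |e_1(z)|\le Cn^{-1}(1+|z|)^2\,\E X^{\re z-2}\le Cn^{-1}(1+|z|)^2 .
\]
Formula \eqref{eq:cont} continues $M$ first to the part of $\mathcal S$ with $\re z\le\kappa_*+3/4$, where $M(z-1)$ is bounded by \eqref{eq:mom}, and then to all of $\mathcal S$. By Step 1, the continuation has at most simple poles at $\kappa$ and $\kappa+1$, and no others. It is $O((1+|z|)^3)$ outside any fixed discs around $\kappa_*$ and $\kappa_*+1$.

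A Taylor expansion in $s$ now gives
\[
 \widetilde M(z):=\E T^z=M(z)\,\E Q^z+szM(z-1)\,\E Q^{z-1}+e_2(z).
\]
The remainder $e_2$ is analytic near $\mathcal S$, and
\[
 |e_2(z)|\le s^2(1+|z|)^2\,\E\big[(XQ)^{\re z-2}+T^{\re z-2}\big]\le Cs^2(1+|z|)^2 .
\]
So $\widetilde M$ also continues to $\mathcal S$, with at most simple poles at $\kappa$ and $\kappa+1$, and it is $O((1+|z|)^4)$ outside the discs. By Steps 2 and 3, $\widetilde M\to M_*$ on the real interval $(\kappa_*/2,\kappa_*)$. Vitali's theorem extends this to locally uniform convergence in the interior of $\mathcal S$, away from $\kappa_*$ and $\kappa_*+1$. Integrating over small fixed circles shows that the two residues converge to those of $M_*$.

\emph{Step 5: the tail.} Since $\int_0^\infty u^{z+p/2-1}F(u)\,du=\Gamma(z+p/2)\widetilde M(z)$ on $\re z=\kappa_*/2$, Mellin inversion gives
\[
 F(u)=\frac1{2\pi i}\int_{\re z=\kappa_*/2}\Gamma(z+p/2)\,\widetilde M(z)\,u^{-z-p/2}\,dz .
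\]
The gamma factor decays exponentially along vertical lines. We may therefore move the contour to $\re z=\kappa_*+3/2$ and differentiate under the integral sign. Eventually $\kappa_*+3/2-\kappa\ge5/4$, so for $u\ge1$,
\[
 F(u)=u^{-\alpha}\Big\{a_n-\frac{b_n}u+e_3(u)\Big\},\qquad
 \Big|\Big(u\frac d{du}\Big)^je_3(u)\Big|\le Cu^{-5/4}\quad(j=0,1,2).
\]
The residues of $\Gamma(\kappa_*-z)$ at $\kappa_*$ and $\kappa_*+1$ are $-1$ and $1$. By Step 4 and \eqref{eq:limit}, $a_n\to a_*>0$ and $b_n\to\frac25\alpha_*a_*>0$. Taking logarithmic derivatives, for all $u$ beyond a fixed constant,
\[
 \varphi(u)=\alpha-\frac{b_n}{a_nu}+O(u^{-5/4}),\qquad
 u\varphi'(u)=\frac{b_n}{a_nu}+O(u^{-5/4}),
\]
uniformly along the sequence. Thus $\varphi(u)\to\alpha$ as $u\to\infty$, and $\varphi'>0$ on $[u_0,\infty)$ for some $u_0$ that does not depend on $n$. Step 3 covers $[0,u_0]$. This proves \eqref{eq:goal}, and so $\sqrt m$ is superharmonic. The prior is proper, so minimaxity and admissibility follow.
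\end{proof}

\subsection{Proof of Corollary~\ref{cor:he}}
\begin{proof}
We have $\kappa\ge1$ for $\sigma^2\le2$, with equality at $\sigma^2=2$. Apply Theorem~\ref{thm:sharp} with $\kappa_0=1$; the condition $v\le c_0n\beta$ holds for large $n$. For such $n$ and all $\sigma^2\le2$, minimaxity is equivalent to $\kappa\le p/2-2$. At $\sigma^2=2$ this reads $p\ge6$. For $p\ge6$ it reads $\sigma\ge\sigma_c$, where $\sigma_c$ solves $\rho(p/2-2)=1$, and \eqref{eq:sigma} gives the expansion of $\sigma_c^2$.

Finally, $a^t\le e^{t(a-1)}$ for $a\ge0$ and $t>0$. Hence
\[
 \rho(\epsilon n)\le\big(\E\exp\{\epsilon(\sigma^2(\zeta_1^+)^2-1)\}\big)^n .
\]
If $\sigma^2<2$, the right side is less than $1$ for some $\epsilon>0$ depending only on $\sigma$. So $\kappa>\epsilon n$, and Theorem~\ref{thm:sharp}(i) applies.
\end{proof}

\section{Proof for Section 5}
\subsection{Proof of Theorem~\ref{thm:kl}}
\begin{proof}
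The assumptions of Theorems~\ref{thm:main} and~\ref{thm:sharp}(ii) remain true when $v$ is replaced by any $t\in(0,v]$. Hence $R^{(t)}\le Nt$ on $[v_*,v]$, and \eqref{eq:kl} gives minimaxity.

Admissibility follows by the standard uniqueness argument, as in Corollary 4.2 of \cite{cw}. The Bayes risk of $\hat p_\pi$ is finite. The Bayes risk of any other rule $\tilde p$ exceeds it by $\int m(Y)\,{\rm KL}\{\hat p_\pi(\cdot\mid Y),\tilde p(\cdot\mid Y)\}\,dY$. Since $m>0$, a rule whose risk is nowhere larger agrees with $\hat p_\pi$ almost everywhere, and so has the same risk.

Conversely, suppose that $\hat p_\pi$ is minimax. Let $\bar\ell_t(\Theta)=\E\log m_t(\Theta+\sqrt t\,\mathcal E)$, let $\bar\ell$ be the average of $\bar\ell_t$ over $t\in[v_*,v]$, and put $w=e^{\bar\ell/2}$. By \eqref{eq:kl}, \eqref{eq:jensen} and convexity,
\[
 0\ge\frac1{v-v_*}\int_{v_*}^v\big(2\Delta\bar\ell_t+\|\nabla\bar\ell_t\|^2\big)\,dt\ge2\Delta\bar\ell+\|\nabla\bar\ell\|^2=\frac{4\Delta w}w .
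\]
By Jensen's inequality, $w^2$ is at most the average of $m_{2t}$ over the same interval. That average is the density of a prior draw plus independent noise with finite moments of all orders. The last paragraph of the proof of Lemma~\ref{lem:barrier} therefore gives $N\ge5$ and $\E\|\Theta\|^{N-4}=\infty$. The proofs of Theorems~\ref{thm:light} and~\ref{thm:sharp}(i) show that this is impossible under their assumptions.
\end{proof}

\end{document}
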